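\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Seven controller states stabilize any controllable single-input\\ linear system with a known input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional implementations of predictor feedback replace the delay by an ordinary differential equation whose order grows with the delay. This article shows that the growth can be avoided altogether. For every controllable single-input linear system with measured state, every known constant input delay and every prescribed decay rate, we construct a time-invariant, globally Lipschitz controller with seven scalar states that makes the whole closed loop globally exponentially stable at that rate. The controller has no delay line, sampler, reset or external clock. If only one output of a minimal plant is measured, one more state suffices for each real zero that does not decay faster than the prescribed rate. In contrast, for an exponentially unstable plant, a controller that is differentiable at the origin needs an order at least linear in the delay. The result concerns order and decay rate; it gives no useful bound on the overshoot.
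\end{abstract}

\section{INTRODUCTION}

An input delay makes a finite-dimensional plant infinite-dimensional, and the classical remedies inherit this feature. The Smith predictor \cite{Smith}, finite spectrum assignment \cite{MO}, the reduction method \cite{Artstein} and backstepping \cite{KS} all store the input over a whole delay interval. Replacing the resulting integral by a quadrature can destabilize the loop \cite{VA}, and filters have been introduced to prevent this \cite{MM,Mirkin}. These implementations, like sequential predictors \cite{YL}, still contain delay lines.

Another line of work asks the controller to be an Ordinary Differential Equation (ODE). It includes late lumping \cite{AMD}, designs based on Pad\'e models \cite{BLV} and Galerkin projections \cite{AS}. Our starting point is the reduced-order Smith predictor of Toledo-Zucco, Gouaisbaut and Chapput \cite{TGC}. They discretize the transport equation by finite elements and certify the closed loop by a linear matrix inequality. In two of their examples, two controller states are enough. This raises the question of whether a few states are enough for every plant and every delay. Approximating the delay more cleverly cannot achieve this: for an exponentially unstable plant, every controller that has a linearization needs an order that grows linearly with the delay (Theorem~\ref{Th:Smooth}).

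The situation changes if the controller is given a clock. Sampled-data predictors \cite{KK}, act-and-wait control \cite{Insperger} and generalized hold functions \cite{Kabamba,TZZ} exploit periodic time variation, and the first two handle long delays with little memory. To our knowledge, these are the closest earlier results. However, such controllers are time-varying or hybrid, and appending an oscillator does not make them time-invariant stabilizers. The state of a free oscillator does not tend to zero, and an oscillator started at its equilibrium never runs. If it is damped and restarted from the measurements, one has to deal with the borderline solutions along which the restart fails again and again.

In this article, we obtain the clock from the instability of the plant. A high gain first turns all unstable modes into oscillating ones. The controller then copies the dominant oscillation and slowly turns the copy into a damped oscillator of its own, whose phase drives an act-and-wait feedback. The main point of the proof is that such a clock can be lost only to a mode that grows strictly faster. It is therefore lost finitely many times. All modes share the same controller states, so the order depends neither on the delay nor on the dimension of the plant.

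Besides periodic feedback, we borrow three known tools: norm estimators \cite{SW}, monitoring signals from supervisory control \cite{Morse}, and the persistence of exponential dichotomies under slow variation \cite{Coppel}.

Section~\ref{Sec:Problem} states the problem and summarizes the results. Section~\ref{Sec:Law} builds the controller, and Section~\ref{Sec:Stab} proves closed-loop stability. Section~\ref{Sec:Ex} gives examples and Section~\ref{Sec:Concl} lists open questions. Two linear lemmas are proved in the Appendix.

\subsection*{Notation}
We write $[x]_0^1=\min(1,\max(0,x))$ and $\sat_a(x)=\min(a,\max(-a,x))$. Product spaces carry the sum of the norms. The plane $\mathbb C$ is also regarded as a real vector space, and spectra of real operators are those of their complexifications. Solutions are mild solutions.

\section{PROBLEM FORMULATION}\label{Sec:Problem}

\subsection{System in open loop}
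As in \cite{KS,TGC}, the plant $\dot X(t)=AX(t)+BU(t-D)$, with $X\in\R^n$, $U\in\R$ and a known $D\ge0$, is written as
\begin{equation}\label{Eq:Plant}
\begin{cases}
\dot X(t)=AX(t)+Bu(0,t),\qquad y(t)=C_yX(t)\in\R,\\
\partial_tu(\zeta,t)=\partial_\zeta u(\zeta,t),\quad \zeta\in[0,D],\qquad u(D,t)=U(t).
\end{cases}
\end{equation}
Its state is $(X,u)\in\R^n\times L^2(0,D)$. We fix a decay rate $\omega\ge0$ and set
\[
\mathsf d(s)=\det(sI-A),\qquad \mathsf n(s)=C_y\operatorname{adj}(sI-A)B .
\]
\begin{assumption}\label{As}
The polynomial $\mathsf n$ is not identically zero, and $\mathsf n$ and $\mathsf d$ have no common zero in $\Re s\ge-\omega$.
\end{assumption}

This holds for every $\omega$ when $(A,B,C_y)$ is minimal. We denote by $r$ the number of distinct zeros of $\mathsf n$ in the real interval $[-\omega,\infty)$.

State feedback is a special case. If $(A,B)$ is controllable and $X$ is measured, the controllable canonical form provides a row $C_y$ with $\mathsf n=1$. Then Assumption~\ref{As} holds and $r=0$.

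\subsection{Desired system in closed loop}
A controller of order $N$ is a system
\begin{equation}\label{Eq:Ctrl}
\dot Z=\mathcal F(y,Z),\qquad U=\mathcal K(y,Z),\qquad Z\in\R^N,
\end{equation}
where $\mathcal F$ and $\mathcal K$ are globally Lipschitz and vanish at the origin. It \emph{stabilizes \eqref{Eq:Plant} at rate $\omega$} if there are $K,\gamma_0>0$ such that
\begin{equation}\label{Eq:Goal}
\|(X,u,Z)(t)\|\le K\ee^{-(\omega+\gamma_0)t}\|(X,u,Z)(0)\|,\qquad t\ge0,
\end{equation}
for all initial conditions. In particular, the controller cannot be initialized, and its own state has to converge.

\subsection{Problem statement}
We ask whether the order $N$ needed for \eqref{Eq:Goal} can be bounded independently of $D$, $n$ and $\omega$.

\subsection{Main results}
\begin{itemize}
\item Under Assumption~\ref{As}, order $7+r$ suffices. For a controllable pair with state feedback, order $7$ suffices for all $n$, $D$ and $\omega$ (Theorem~\ref{Th:Main}).
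\item If $\mathcal F$ and $\mathcal K$ are differentiable at the origin, then $N\ge(\sigma+\omega)D/2-n-1$, where $\sigma$ is the spectral abscissa of $A$ (Theorem~\ref{Th:Smooth}). This follows from classical facts and is included for comparison.
\end{itemize}

\section{Construction of the control law}\label{Sec:Law}

The controller has a linear part of order $r+1$ and a nonlinear part of order $6$.

\subsection{Linear pre-compensation}
The linear part does not stabilize the plant. It removes the real unstable modes, possibly at the price of creating many complex ones.

\begin{lemma}\label{Lem:Pre}
Under Assumption~\ref{As}, there is a linear controller of order $r+1$, with inputs $y$ and $v$ and output $U$, whose interconnection with \eqref{Eq:Plant} reads $\dot x=\cA_0x+bv$, $y=cx$, on a real Hilbert space $\cX$, and has the following properties.
\begin{enumerate}
\item We have $b\in\cX$ and $c\in\cX^*$, and $\cA_0$ generates an eventually compact semigroup.
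\item The eigenvalues of $\cA=\cA_0+\omega I$ in $\Re s\ge0$ are algebraically simple pairs $\lambda_j,\bar\lambda_j$, $j=1,\dots,k$, with $\Im\lambda_j>0$. Their real parts satisfy $0<\sigma_1<\dots<\sigma_k$ and $\sigma_j\ne\omega$.
\item The residue $R_j$ of $c(sI-\cA)^{-1}b$ at $\lambda_j$ satisfies $\Re R_j\ne0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{App:Pre}. If $k=0$, then $v=0$ already gives \eqref{Eq:Goal}, so we assume $k\ge1$. \emph{Until the end of the proof of Theorem~\ref{Th:Main}, all signals are multiplied by $\ee^{\omega t}$.} The plant becomes
\begin{equation}\label{Eq:Abs}
\dot x=\cA x+bv,\qquad y=cx .
\end{equation}

Since $R_j\ne0$, each unstable mode is controllable and observable. Let $\varphi_j$ be the eigenvector for $\lambda_j$ with $c\varphi_j=1$, and let $\Phi_j\xi=\Re(\xi\varphi_j)$ for $\xi\in\mathbb C$. The spectral component of $x$ in the plane $\Phi_j\mathbb C$ is written $\Phi_jx_j$.

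We choose $\gamma\in(0,1/3)$ such that the stable part of $\cA$ has growth bound below $-3\gamma$. By observability, there is $b_o\in\cX$ such that $\cA-b_oc$ also has growth bound below $-3\gamma$. Finally, with $\sigma_{k+1}=\infty$, we fix
\[
\alpha>\max(3\gamma,4k\sigma_k),\qquad \sigma_j<\sigma_j'<\sigma_j''<\sigma_{j+1}.
\]

\subsection{A filter that copies one mode}
Consider
\begin{equation}\label{Eq:Filter}
\dot z=Fz+Gy,\qquad F=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation}
The map $J_j\xi=\Re\big(\xi(\lambda_j+1)^{-2}[1,\ \lambda_j]^\top\big)$ is a real isomorphism from $\mathbb C$ to $\R^2$. Thus $\xi_j=J_j^{-1}z$, $j=1,\dots,k$, are $k$ coordinates for the same two states. A direct computation gives
\begin{equation}\label{Eq:Forms}
\Re\xi_j=(1-|\lambda_j|^2)z_1+2(1+\sigma_j)z_2 .
\end{equation}
These linear forms are distinct. With $L_j=J_j^{-1}G$, the filter \eqref{Eq:Filter} reads
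\[
\dot\xi_j=\lambda_j\xi_j+L_j(y-\Re\xi_j),\qquad \Re L_j=2(1+\sigma_j)>0 .
\]
In particular, when $v=0$, the plane $\{(\Phi_j\xi,J_j\xi):\xi\in\mathbb C\}$ is invariant for \eqref{Eq:Abs}, \eqref{Eq:Filter}, with eigenvalues $\lambda_j,\bar\lambda_j$.

\subsection{A periodic feedback with one state}
If a clock is available, a single register $\rho$ can remove the modes $1,\dots,j$ one coordinate at a time, without reacting to the faster modes. Let $\cX_j^+=\bigoplus_{i>j}\Phi_i\mathbb C$.

\begin{lemma}\label{Lem:Per}
For each $j$ there are $\tau_j>0$ and Lipschitz $\tau_j$-periodic functions $g_j,h_j$ such that, for every $\nu\in[0,1]$, the system
\[
\dot e=\cA e+\nu h_j(t)b\rho,\qquad \dot\rho=-\alpha\rho+\nu g_j(t)ce
\]
has the following properties.
\begin{enumerate}
\item Solutions that start in $\cX_j^+\times\{0\}$ at $t=0$ satisfy $h_j\rho\equiv0$ and $\rho(\tau_j)=0$.
\item The operator induced by the period map on the quotient by $\cX_j^+\times\{0\}$ has spectral radius less than $\ee^{\sigma_j'\tau_j}$. For $\nu=1$ the radius is less than $1$.
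\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{App:Per}. We fix $\gamma_0\in(0,\gamma/2]$ such that, for each $j$, the radius for $\nu=1$ is less than $\ee^{-\gamma_0\tau_j}$.

\subsection{From the filter to a clock}\label{Sec:Path}
Since $\sigma_j\ne\omega$, there is $q_j\in\R$ such that the line
\begin{equation}\label{Eq:Line}
\Im\Lambda+q_j(\Re\Lambda-\omega)=2\pi/\tau_j
\end{equation}
passes through $\lambda_j$. Let $\lambda_j^+$ and $\lambda_j^-$ be its points with real parts $\sigma_j'$ and $-\gamma_0$. For $z\neq0$ we define the phase
\begin{equation}\label{Eq:Phase}
\phi_j=\frac{\tau_j}{2\pi}\Big(\arg\xi_j+q_j\log\big|\ee^{-\omega t}\xi_j\big|\Big)\quad\text{modulo }\tau_j .
\end{equation}
If $\dot\xi_j=\Lambda(t)\xi_j$ with $\Lambda(t)$ on the line \eqref{Eq:Line}, then $\dot\phi_j=1$. So $\phi_j$ is an exact clock, whether $\xi_j$ grows or decays.

The filter is turned into this clock along a path with parameter $\ell\in[0,7]$. Five coefficients take the values in Table~\ref{Tab} at the integers and are affine in between. Here $a_0>0$ is small and $\kappa_0=-a_0\operatorname{sign}\Re R_j$. We omit the index $j$ when it is fixed.

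\begin{table}[h]
\caption{The path attached to mode $j$}\label{Tab}
\begin{center}
\begin{tabular}{|l|cccccccc|}\hline
$\ell$&0&1&2&3&4&5&6&7\\\hline
injection gain $a$&1&$a_0$&0&0&0&0&0&0\\
weak feedback gain $\kappa$&0&0&$\kappa_0$&$\kappa_0$&$\kappa_0$&0&0&0\\
ratio $\beta$ of the plant to its copy&1&1&1&0&0&0&0&0\\
eigenvalue $\Lambda$ of the copy&$\lambda_j$&$\lambda_j$&$\lambda_j$&$\lambda_j$&$\lambda_j^+$&$\lambda_j^+$&$\lambda_j^+$&$\lambda_j^-$\\
periodic gain $\nu$&0&0&0&0&0&0&1&1\\\hline
\end{tabular}
\end{center}
\end{table}

At $\ell=0$ the copy follows the plant. At $\ell=2$ the plant follows the copy. At $\ell=7$ the copy is a damped clock and the periodic feedback is fully on.

Let $\cA_\ell=\cA+\kappa bc-a(\Phi_jL_j)c$. For constant $\ell$ and $\phi$, consider the frozen systems
\begin{align}
\dot e&=\cA_\ell e+\nu h(\phi+t)b\rho,& \dot\rho&=-\alpha\rho+\nu g(\phi+t)ce,\label{Eq:F1}\\
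\dot e&=\cA_\ell e,& \dot\xi&=\Lambda\xi+aL\,ce.\label{Eq:F2}
\end{align}
For a multiple $T$ of $\tau_j$, let $\cU(\ell,\phi)$ be the time-$T$ map of \eqref{Eq:F1} multiplied by $\ee^{-T\Re\Lambda}$. Let $\cU'(\ell)$ be the time-$T$ map of \eqref{Eq:F2} multiplied by $\ee^{-T\sigma_j''}$.

\begin{lemma}\label{Lem:Frozen}
If $a_0$ is small and $T$ is large, then $\cU$ and $\cU'$ have no spectrum on the unit circle. Their spectral projections $\Pi(\ell,\phi)$ and $\Pi'(\ell)$ for the exterior of the circle are norm continuous, and
\begin{equation}\label{Eq:Split}
\|\cU\Pi E\|\ge4\|\Pi E\|,\qquad \|\cU(I-\Pi)E\|\le\tfrac14\|(I-\Pi)E\|
\end{equation}
for all $E$. The same inequalities hold for $\cU'$ and $\Pi'$.

Moreover, let $P_\ell$ be the spectral projection of $\cA_\ell$ for $\Re s>\sigma_j''$. The first component of $\Pi'(e,\xi)$ is $P_\ell e$, and there is a constant $C$ such that every $(e,\rho)$ in the range of $\Pi(\ell,\phi)$ satisfies
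\begin{equation}\label{Eq:Range}
P_\ell e=e,\qquad |\rho|\le C\|e\|,\qquad h(\phi)\rho=0 .
\end{equation}
\end{lemma}

\begin{proof}
Finite-rank perturbations preserve the essential growth bound, which is $-\infty$ here. Hence the nonzero spectrum of $\ee^{t\cA_\ell}$ comes from the eigenvalues of $\cA_\ell$ \cite[Sections IV.2 and V.3]{EN}.

We claim that, for $\ell\le5$, no eigenvalue lies in the strip $\Re\Lambda\le\Re s\le\sigma_j''$.

For $\ell\le1$, the operator $\cA_\ell$ is block triangular. Only $\lambda_j$ and $\bar\lambda_j$ move, and they become the roots of
\[
(1-a)(s-\lambda_j)(s-\bar\lambda_j)+a(s+1)^2 .
\]
In the variable $s-\sigma_j$, this quadratic has positive coefficients. So its roots lie in $\Re s<\sigma_j$.

For $1\le\ell\le5$, the perturbation $\cA_\ell-\cA$ is $O(a_0)$. The resolvent of $\cA$ is bounded on $\Re s\ge0$ outside small discs around the eigenvalues, so only the pair issued from $\lambda_j,\bar\lambda_j$ can meet the strip. By perturbation of a simple eigenvalue \cite{Kato}, $\lambda_j$ moves to
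\[
\lambda_j+\kappa R_j-aL_j/2+O(a^2+\kappa^2).
\]
Its real part is less than $\sigma_j$ unless $a=\kappa=0$. That happens only at $\ell=5$, where $\Re\Lambda=\sigma_j'>\sigma_j$. This proves the claim.

For $\ell\le5$ we have $\nu=0$. So $\cU$ has no spectrum on the circle, $\Pi(e,\rho)=(P_\ell e,0)$, and \eqref{Eq:Range} holds.

For $\ell\ge5$ we have $\cA_\ell=\cA$, and either $\Re\Lambda=\sigma_j'$ or $\nu=1$. The nonzero spectrum of the period map does not depend on $\phi$. By Lemma~\ref{Lem:Per} and the choice of $\gamma_0$, the operator $\cU$ has no spectrum on the circle. The range of $\Pi$ consists of the values at phase $\phi$ of the solutions in item 1 of that lemma. This gives \eqref{Eq:Range}.

System \eqref{Eq:F2} is triangular and $\Re\Lambda<\sigma_j''$. Hence $\cU'$ has no spectrum on the circle, and the first component of $\Pi'(e,\xi)$ is $P_\ell e$.

For $T=\tau_j$, both families are norm continuous on a compact parameter set, by Gronwall's lemma. Their spectra therefore avoid a fixed annulus around the circle. Cauchy's formula gives the continuity of the projections and uniform geometric bounds for the powers. Then \eqref{Eq:Split} holds for a large multiple of $\tau_j$.
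\end{proof}

\subsection{Dynamic control law}
The six states of the nonlinear part are $z\in\R^2$, $\rho\in\R$, $m\in\R$ and $p\in\R^2$. The state $m$ estimates the norm of the solution. The ratio $p/m$ selects a mode and a position on its path.

Write $|w|=|y|+|z|+|\rho|$. Let $C_1$ be such that, for all $j$ and all $\beta\in[0,1]$,
\begin{equation}\label{Eq:C1}
\|x-\beta\Phi_j\xi_j\|+|\rho|\le|\xi_j|\quad\Longrightarrow\quad |w|\le C_1|\xi_j| ,
\end{equation}
and set $M=2C_1/\gamma$. Choose distinct unit vectors $d_1,\dots,d_k\in\R^2$, and $c_0\in(0,1]$ with $d_i^\top d_j\le1-c_0$ for $i\ne j$. We use small parameters
\begin{equation}\label{Eq:Order}
1\gg\delta_1\gg\delta_2\gg\delta_3\gg\delta_4\gg\delta_5\gg\eps>0 ,
\end{equation}
each chosen sufficiently small after the preceding ones. Two of them, $\delta_1$ and $\delta_3$, occur only in the proof.

With a constant $C_0$ fixed below, define
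\[
\hat m=\max\Big(|m|,\frac{|w|}{C_0}\Big),\quad
\theta=\frac{p}{\max(\hat m,|p|/2)},\quad
\Theta_j=1-d_j^\top\theta,\quad
\ell_j=7\Big[2-\frac{\Theta_j}{\delta_4}\Big]_0^1 .
\]
Thus $\ell_j=0$ if $\Theta_j\ge2\delta_4$, and $\ell_j=7$ if $\Theta_j\le\delta_4$. Let $a_j,\kappa_j,\beta_j,\Lambda_j,\nu_j$ be the values of the $j$th path at $\ell_j$. Define also
\begin{gather*}
\chi_j=\Big[\frac{4M|\xi_j|}{\hat m}-1\Big]_0^1,\qquad
\Psi=\frac{\sum_j\psi_jd_j}{\max(1,\sum_j\psi_j)},\\
\psi_j=\Big[2-\frac{|y-\beta_j\Re\xi_j|}{\delta_5\hat m}\Big]_0^1\,
\Big[\frac{2M|\xi_j|}{\hat m}-1\Big]_0^1\,
\Big[1-\sum_{i\ne j}\ell_i\Big]_0^1 .
\end{gather*}
The factor $\chi_j$ disables the clock when it is too weak. The signal $\psi_j$ indicates that the output matches mode $j$. The control law is
\begin{equation}\label{Eq:Law}
\Sigma_c\begin{cases}
v=\sum_j\kappa_j(y-\beta_j\Re\xi_j)+\sum_j\sat_{\delta_2|\xi_j|}\big(\nu_j\chi_jh_j(\phi_j)\rho\big),\\[2pt]
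\dot z=Fz+Gy+\sum_jJ_j\big((\Lambda_j-\lambda_j)\xi_j+(a_j-1)L_j(y-\Re\xi_j)\big),\\[2pt]
\dot\rho=-\alpha\rho+\sum_j\nu_j\chi_jg_j(\phi_j)y,\\[2pt]
\dot m=-2\gamma m+|w|,\\[2pt]
\dot p=-(2\gamma+\eps)p+|w|\theta+\eps m\Psi .
\end{cases}
\end{equation}

Let us check that this is a controller of the form \eqref{Eq:Ctrl}. For fixed phases, the right-hand sides are positively homogeneous of degree one in $(y,z,\rho,m,p)$. The phases \eqref{Eq:Phase} depend only on the unscaled state $\ee^{-\omega t}z$. Hence, in the unscaled variables, the controller is time-invariant: each state equation only acquires the term $-\omega$ times its state.

On $\{\hat m>0\}$, the functions $\theta$, $\Psi$, $\chi_jg_j(\phi_j)$, $\chi_jh_j(\phi_j)$ and the path coefficients are bounded and locally Lipschitz, with gradients $O(1/\hat m)$. They multiply Lipschitz functions of size $O(\hat m)$. The products, extended by zero on the subspace $\{\hat m=0\}$, are therefore globally Lipschitz. In particular, the closed loop has unique global solutions.

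It remains to fix $C_0$. Let $S=(x,z,\rho,m,p)$ and
\[
m_0(t)=\ee^{-2\gamma t}\|S(0)\|,\qquad I(t)=\int_0^t\ee^{-2\gamma(t-t')}|w(t')|\,dt' .
\]
The quantity $|v|+|\dot z|+|\dot\rho|$ is bounded by a multiple of $|w|$ that depends neither on $C_0$ nor on \eqref{Eq:Order}. Write $\dot x=(\cA-b_oc)x+b_oy+bv$. Variation of constants gives
\begin{equation}\label{Eq:Norm}
\|x\|+|w|\le C_2(m_0+I),
\end{equation}
with $C_2$ equally independent of these parameters. We take $C_0=3C_2$.

\section{Closed-loop stability}\label{Sec:Stab}

\begin{theorem}\label{Th:Main}
Let $D\ge0$ and $\omega\ge0$, and let Assumption~\ref{As} hold. For suitable parameters \eqref{Eq:Order}, the pre-compensator of Lemma~\ref{Lem:Pre} and the law \eqref{Eq:Law} form a time-invariant, globally Lipschitz controller of order at most $7+r$ that stabilizes \eqref{Eq:Plant} at rate $\omega$. In particular, if $(A,B)$ is controllable and $X$ is measured, order $7$ suffices for all $n$, $D$ and $\omega$.
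\end{theorem}

\begin{proof}
The letter $C$ denotes constants that are independent of \eqref{Eq:Order}, and $K$ denotes constants that may depend on \eqref{Eq:Order}. The symbol $o(1)$ denotes quantities that tend to zero with $\eps$ when the $\delta_i$ are fixed. All of them are uniform in time and in the solution. Let $S(0)\ne0$.

\medskip\noindent\emph{Step 1: the initial transient.}
We have $m=\ee^{-2\gamma t}m(0)+I$, so $\ee^{2\gamma t}m$ is nondecreasing and $I\le m+m_0$. Let $t_0\in[0,\infty]$ be the first time at which $m=m_0$. Up to $t_0$ we have $|m|\le m_0$ and $I\le2m_0$. Since $|\theta|\le2$ and $|\Psi|\le1$, we also have $|p|\le6m_0$. By \eqref{Eq:Norm}, $\|S\|\le Cm_0$ up to $t_0$. If $t_0=\infty$, we are done.

Otherwise, for $t\ge t_0$ we have $m\ge m_0>0$, and \eqref{Eq:Norm} gives
\begin{equation}\label{Eq:Comp}
\|x\|+|w|\le C_0m,\qquad \hat m=m,\qquad -2\gamma\le\dot m/m\le C_0 .
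\end{equation}
The ratio $\vartheta=p/m$ satisfies $\dot\vartheta=\eps(\Psi-\vartheta)+(\theta-\vartheta)|w|/m$, and $\theta$ is the radial projection of $\vartheta$ onto the disc of radius $2$. Hence $|\vartheta|\le1+5\ee^{-\eps(t-t_0)}$, and $\|S\|\le Cm$. From $t_*=t_0+\eps^{-1}\log(5/\delta_4)$ on,
\begin{equation}\label{Eq:Theta}
\dot\theta=\eps(\Psi-\theta),\qquad|\theta|\le1+\delta_4,\qquad \dot\ell_j=o(1).
\end{equation}
It suffices to prove that $m(t)\le K\ee^{-\gamma_0(t-t_*)}m(t_*)$ for $t\geq t_*$. From now on, all times are at least $t_*$.

If $\Theta_j\le5\delta_4$, then $|\theta-d_j|^2\le13\delta_4$. So at any time this inequality holds for at most one index $j$.

\medskip\noindent\emph{Step 2: error equations.}
Let $e_j=x-\beta_j\Phi_j\xi_j$ and $E_j=(e_j,\rho)$. Then $ce_j=y-\beta_j\Re\xi_j$. In Table~\ref{Tab}, $a\ne0$ implies $\beta=1$, while $\Lambda\ne\lambda_j$ or $\nu\ne0$ implies $\beta=0$. Therefore, as long as $\ell_i=0$ for all $i\ne j$, and with the index $j$ omitted,
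\begin{equation}\label{Eq:Err}
\begin{cases}
\dot e=\cA_\ell e+b\,\sat_{\delta_2|\xi|}\big(\nu\chi h(\phi)\rho\big)-\dot\beta\,\Phi\xi,\\
\dot\rho=-\alpha\rho+\nu\chi g(\phi)ce,\\
\dot\xi=\Lambda\xi+aL\,ce .
\end{cases}
\end{equation}
We say that the solution is \emph{locked on mode $j$} at a given time if
\begin{equation}\label{Eq:Lock}
\|E_j\|\le\delta_3|\xi_j|,\qquad m\le2M|\xi_j|,\qquad \Theta_i\ge3\delta_4\quad(i\ne j).
\end{equation}
The set of locked times is closed.

\medskip\noindent\emph{Step 3: without locking, all paths return to their start.}
Let $[t_1,t_2)$ contain no locked time. We claim that on this interval, for every $j$,
\begin{equation}\label{Eq:Drift}
\Theta_j(t)\ge\min(\Theta_j(t_1),4\delta_4)-o(1),\qquad\text{and}\qquad \Theta_j(t)\ge3\delta_4\ \text{ if }t\ge t_1+K .
\end{equation}
Let $T_a>1$ be large and $\varrho\in(0,1)$ small, both depending only on $\delta_3$. Consider a window $[t,t+T_a]\subset[t_1,t_2)$ with $\Theta_j(t)\le4\delta_4$. On the window, $\Theta_j\le5\delta_4$ and hence $\Theta_i>5\delta_4$ for $i\ne j$. So \eqref{Eq:Err} applies. Comparing $\cA_\ell$ with $\cA-b_oc$ and using $\alpha>3\gamma$, we get, for $t'$ in the window,
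\[
\|E_j(t')\|\le C\ee^{-3\gamma(t'-t)}m(t)+C\int_t^{t'}\ee^{-3\gamma(t'-t'')}\big(|ce_j|+o(1)m\big)(t'')\,dt'' .
\]
Here $m(t'')\le\ee^{2\gamma(t'-t'')}m(t')$. Moreover, $|ce_j|\le2\delta_5m$ where $\psi_j>0$, and $|ce_j|\le Cm$ everywhere.

Suppose that $\psi_j$ vanishes on a part of the window of measure less than $\varrho$. Take $t'$ in the last unit interval of the window with $\psi_j(t')>0$. Then $m(t')\le2M|\xi_j(t')|$, and
\[
\|E_j(t')\|\le C\big(\ee^{-\gamma T_a}+\varrho+\delta_5+o(1)\big)m(t')\le\delta_3|\xi_j(t')| .
\]
So $t'$ is a locked time, which is a contradiction.

Thus $\psi_j=0$ on a set of measure at least $\varrho$. On this set $1-d_j^\top\Psi\ge c_0$, and elsewhere $1-d_j^\top\Psi\ge0$. By \eqref{Eq:Theta},
\[
\Theta_j(t+T_a)-\Theta_j(t)\ge\eps(c_0\varrho-5\delta_4T_a)\ge\eps c_0\varrho/2 .
\]
Over any window of length $T_a$, $\Theta_j$ changes by $o(1)$. Both parts of \eqref{Eq:Drift} follow by considering consecutive windows.

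\medskip\noindent\emph{Step 4: without locking, the solution decays.}
On the same interval, we claim that
\begin{equation}\label{Eq:Decay}
m(t)\le K\ee^{-\gamma_0(t-t_1)}m(t_1).
\end{equation}
By \eqref{Eq:Comp}, subintervals of length $K$ can be disregarded. By \eqref{Eq:Drift}, from $t'=t_1+K$ on we have $\Theta_j\ge3\delta_4$ for all $j$. Then $v=0$, $z$ obeys \eqref{Eq:Filter}, and $\dot\rho=-\alpha\rho$. Hence, for $t'\le t\le t+\tau<t_2$,
\begin{equation}\label{Eq:Idle}
\Big\|(x,z,\rho)(t+\tau)-\sum_i(\Phi_i,J_i,0)\,\ee^{\lambda_i\tau}x_i(t)\Big\|\le C\ee^{-3\gamma\tau}m(t).
\end{equation}

Suppose that $C_1\sum_i|x_i(t)|\ge\gamma m(t)$. Put $Y_0(\tau)=m(t)$ and $Y_i(\tau)=\ee^{\sigma_i\tau}|x_i(t)|$. For $\tau\ge C$, the largest of these numbers is not $Y_0$. The exponents $0,\sigma_1,\dots,\sigma_k$ are distinct. So, for any $\Gamma>1$, two nonzero $Y_i$ are within a factor $\Gamma$ of each other only on an interval of length at most $C\log\Gamma$. Consequently, at some $\tau\le T_b:=C(1+\log\Gamma)$, one $Y_j$ with $j\ge1$ exceeds $\Gamma$ times each of the others.

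If $t+T_b<t_2$, then \eqref{Eq:Idle}, \eqref{Eq:C1} and the equation for $m$ give, at time $t+\tau$,
\[
\big||\xi_j|-Y_j\big|+\|E_j\|\le\frac{C}{\Gamma}Y_j,\qquad m\le\Big(\frac{C_1}{2\gamma}+\frac C\Gamma\Big)Y_j .
\]
For $\Gamma$ a large multiple of $1/\delta_3$, this is a locked time, which is a contradiction.

Therefore $C_1\sum_i|x_i|<\gamma m$ on $[t',t_2-T_b)$. On that interval, \eqref{Eq:Idle} gives
\[
\dot m\le-\gamma m+C\ee^{-3\gamma(t-t')}m(t'),
\]
and \eqref{Eq:Decay} follows.

\medskip\noindent\emph{Step 5: after locking, the solution decays until the clock is lost.}
Now let the solution be locked on mode $j$ at $t_1$, and omit the index $j$. Let $t_2\in(t_1,\infty]$ be the first later time at which $\|E\|=\delta_1|\xi|$. We claim that \eqref{Eq:Decay} holds on $[t_1,t_2)$ and that, if $t_2<\infty$,
\begin{equation}\label{Eq:Exit}
\Theta_i(t_2)\ge\tfrac52\delta_4\quad(i\ne j),\qquad \|P_\ell e(t_2)\|\ge\delta_1|\xi(t_2)|/C .
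\end{equation}
Let $[t_1,t_3)$ be the largest subinterval of $[t_1,t_2)$ on which
\begin{equation}\label{Eq:Boot}
|h(\phi)\rho|<\delta_2|\xi|,\qquad \Theta_i>2\delta_4\quad(i\ne j).
\end{equation}
It is nonempty by \eqref{Eq:Lock}. We work on this interval, and show that both inequalities hold with a margin.

By \eqref{Eq:Err}, $|\dot\xi/\xi-\Lambda|\le C\delta_1$. Hence $\frac d{dt}\log|\xi|\ge-\gamma$, and $\xi$ cannot reach zero. By \eqref{Eq:C1},
\[
\frac d{dt}\frac m{|\xi|}\le-\gamma\frac m{|\xi|}+C_1 .
\]
So $m\le2M|\xi|$ throughout, and $m\le M|\xi|$ for $t\ge t_1+C$. In particular $\chi=1$, and the saturation in \eqref{Eq:Err} is inactive.

Over a time $T$, the parameter $\ell$ changes by $o(1)$. By Table~\ref{Tab}, either $\nu=0$ during all this time, and the phase plays no role, or $a=0$ during all this time, and $\dot\phi=1$. In both cases, $\Pi(\ell,\phi)$ takes values at $t$ and $t+T$ that differ by $o(1)$. Gronwall's lemma gives
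\[
\frac{E(t+T)}{|\xi(t+T)|}=\varkappa\,\cU(\ell(t),\phi(t))\frac{E(t)}{|\xi(t)|}+o(1),
\]
where the scalar $\varkappa=\ee^{T\Re\Lambda(\ell(t))}|\xi(t)|/|\xi(t+T)|$ lies in $[\frac12,2]$ because $\delta_1$ is small.

Put $V^+=\|\Pi E\|/|\xi|$ and $V^-=\|(I-\Pi)E\|/|\xi|$. By \eqref{Eq:Split},
\[
V^-(t+T)\le\tfrac12V^-(t)+o(1),\qquad V^+(t+T)\ge2V^+(t)-o(1).
\]
We have $V^-\le C\delta_3$ for $t\le t_1+T$, and $V^+\le C\delta_1$ throughout. Iterating the first inequality forward and the second backward gives
\begin{equation}\label{Eq:TwoSided}
V^-(t)\le C\delta_32^{-(t-t_1)/T}+o(1),\qquad V^+(t)\le C\delta_12^{-(t_3-t)/T}+o(1),
\end{equation}
also when $t_3=\infty$. The last identity in \eqref{Eq:Range} now yields
\[
|h(\phi)\rho|\le CV^-|\xi|\le\delta_2|\xi|/2 .
\]
This is the margin for the first inequality in \eqref{Eq:Boot}.

By \eqref{Eq:TwoSided}, there is $T_c$, independent of $\eps$, such that $|ce|\le\delta_5m$ and $m\le M|\xi|$ on $[t_1+T_c,t_3-T_c)$. There $\psi_j=1$. If also $\psi_i>0$ for some $i\ne j$, then $\ell<1$, so $\beta=\beta_i=1$ and
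\[
|\Re\xi_j-\Re\xi_i|\le3\delta_5m\le3M\delta_5|\xi| .
\]
By \eqref{Eq:Forms}, the left side is the modulus of a fixed nonzero real linear form of $\xi$. On a unit time interval that contains such an instant, $\ell<2$ and so $\Lambda=\lambda_j$. Thus $\arg\xi$ increases at a speed between $\frac12\Im\lambda_j$ and $2\Im\lambda_j$.

It follows that, in each unit subinterval of $[t_1+T_c,t_3-T_c)$, we have $\Psi=d_j$ outside a set of measure $C\delta_5$. Integrating \eqref{Eq:Theta}, we obtain on all of $[t_1,t_3)$
\begin{equation}\label{Eq:ToVertex}
\big|\theta(t)-d_j-\ee^{-\eps(t-t_1)}(\theta(t_1)-d_j)\big|\le C\delta_5+o(1).
\end{equation}
For $i\ne j$, this gives $\Theta_i\ge\min(3\delta_4,c_0)-C\delta_5-o(1)\ge\frac52\delta_4$. Both inequalities in \eqref{Eq:Boot} therefore hold with a margin, and $t_3=t_2$.

Estimate \eqref{Eq:ToVertex} also gives $\Theta_j\le\delta_4$ for $t\ge t_1+K$. From then on, $\ell=7$ and $\dot\xi=\lambda_j^-\xi$. Since $|\xi|/C\le m\le2M|\xi|$, we obtain \eqref{Eq:Decay}.

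If $t_2<\infty$, then at that time $V^-\le C\delta_3$ and hence $V^+\ge\delta_1/2$. By \eqref{Eq:Range}, $\|P_\ell e\|\ge(V^+/C-CV^-)|\xi|$. This proves \eqref{Eq:Exit}.

\medskip\noindent\emph{Step 6: the clock is lost only to a faster mode.}
Suppose that $t_2<\infty$ in Step 5, and that there is a locked time in $[t_2,\infty)$. Let $t_4$ be the first one. We claim that the solution cannot be locked at $t_4$ on a mode $i\le j$.

By \eqref{Eq:Exit} and the first part of \eqref{Eq:Drift}, $\ell_i=0$ on $[t_2,t_4]$ for all $i\ne j$. So \eqref{Eq:Err} still holds. Because of the saturation, $(e,\xi)$ solves \eqref{Eq:F2} with slowly varying $\ell$, up to a term of norm at most $C\delta_2|\xi|$. This is true whatever the clock and the register do.

Let $W^+$ and $W^-$ be the norms of the images of $\ee^{-\sigma_j''t}(e,\xi)$ under $\Pi'$ and $I-\Pi'$. Lemma~\ref{Lem:Frozen} and Gronwall's lemma give
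\begin{align*}
W^+(t+T)&\ge4W^+(t)-C\delta_2(W^++W^-)(t),\\
W^-(t+T)&\le\tfrac14W^-(t)+C\delta_2(W^++W^-)(t).
\end{align*}
By \eqref{Eq:Exit}, at $t_2$ we have $W^+\ge\delta'W^-$ with $\delta'=\delta_1/C\le1$. Whenever this inequality holds at $t$, the error terms are at most $W^+(t)$, because $\delta_2\ll\delta_1$. Then
\[
W^+(t+T)\ge3W^+(t),\qquad W^-(t+T)\le2W^+(t)/\delta' ,
\]
so the inequality holds at $t+T$ as well. Over a time less than $T$, the frozen flow is bounded, and by \eqref{Eq:Split} it is bounded below on the range of $\Pi'$. Applying this to the last incomplete step, we get
\begin{equation}\label{Eq:Cone}
W^+(t_4)\ge\delta_1(W^++W^-)(t_4)/C .
\end{equation}

Suppose now that the solution is locked on mode $i\le j$ at $t_4$. Then $z\ne0$, and $(x,z)$ lies within $C\delta_3|z|$ of the plane $\{(\beta_i\Phi_i\xi',J_i\xi'):\xi'\in\mathbb C\}$.
\begin{itemize}
\item If $i=j$, this plane is $\{e=0\}$. It is invariant for \eqref{Eq:F2}, with eigenvalues $\Lambda,\bar\Lambda$.
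\item If $i<j$, then $\ell_j=0$ by \eqref{Eq:Lock}, and $\ell_i=0$. So \eqref{Eq:F2} is the system \eqref{Eq:Abs}, \eqref{Eq:Filter} with $v=0$, written in other coordinates. The plane is invariant, with eigenvalues $\lambda_i,\bar\lambda_i$.
\end{itemize}
In both cases $\Pi'$ vanishes on the plane. Hence $W^+\le C\delta_3(W^++W^-)$ at $t_4$, which contradicts \eqref{Eq:Cone}.

\medskip\noindent\emph{Step 7: conclusion.}
Starting from $t_*$, we alternate intervals without locking, possibly empty, and intervals of Step 5. By Step 6, the mode index increases strictly from one interval of the second kind to the next. Hence at most $2k+1$ intervals cover $[t_*,\infty)$. Estimate \eqref{Eq:Decay} holds on each of them, so
\[
m(t)\le K^{2k+1}\ee^{-\gamma_0(t-t_*)}m(t_*).
\]
With Step 1, this gives $\|S(t)\|\le K\ee^{-\gamma_0t}\|S(0)\|$. Removing the factor $\ee^{\omega t}$ gives \eqref{Eq:Goal}.
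\end{proof}

\begin{remark}
The delay entered only through Lemma~\ref{Lem:Pre}. Any linear system on a Hilbert space that has the three properties listed there is stabilized at rate $\omega$ by the six states of \eqref{Eq:Law}, whatever the number of its unstable modes.
\end{remark}

\begin{remark}
The closed loop is a globally Lipschitz perturbation of a linear system, and \eqref{Eq:Goal} halves every initial state in a fixed time. By Gronwall's lemma over this time, exponential stability survives sufficiently small changes of $A$, and bounded disturbances in the equations for $X$ and $Z$ produce proportionally bounded responses. The margins depend on the plant and on $D$.
\end{remark}

The next statement shows that the lack of differentiability at the origin is essential. Its proof combines the differentiation argument of \cite{KNMM} with two classical results on zeros of polynomials.

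\begin{theorem}\label{Th:Smooth}
Let a controller \eqref{Eq:Ctrl}, which may use all of $X$ in place of $y$, stabilize \eqref{Eq:Plant} at rate $\omega$. If $\mathcal F$ and $\mathcal K$ are differentiable at the origin, then $N\ge(\sigma+\omega)D/2-n-1$, where $\sigma$ is the spectral abscissa of $A$.
\end{theorem}

\begin{proof}
We may assume $D>0$. Scale an initial condition by a factor tending to zero, and divide the solution by this factor. In the limit, the linearized loop satisfies \eqref{Eq:Goal}.

Evaluate its characteristic function at $s/D-\omega$ and multiply by $\ee^s$. We obtain $\mathcal E(s)=Q(s)\ee^s+P(s)$, with real polynomials such that $\deg P<\deg Q=\bar n:=n+N$. The function $\mathcal E$ has no zero in $\Re s>0$, and $Q$ has a zero with real part $(\sigma+\omega)D$.

For $s_0>0$, the quotient $\mathcal E(2s_0-s)/\mathcal E(s)$ is analytic and bounded on $\Re s\ge s_0$, with modulus one on the boundary. Its modulus is therefore at most one. This gives $\Re(\mathcal E'/\mathcal E)\ge0$ on $\Re s>0$. That harmonic function tends to $1$ along the real axis, so it is positive. Hence $\mathcal E'$ has no zero in $\Re s>0$, and it has the same form as $\mathcal E$. After $\bar n$ steps, all zeros of $H=(1+\partial_s)^{\bar n}Q$ lie in $\Re s\le0$.

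Walsh's theorem \cite[Section 18]{Marden} states that, if a polynomial $H$ of degree $\bar n$ has all its zeros in a closed half-plane, then every zero of $(1+\partial_s)^{-\bar n}H$ is the sum of a point of that half-plane and a zero of $(1+\partial_s)^{-\bar n}s^{\bar n}$. The last polynomial is proportional to
\[
\sum_{i=0}^{\bar n}\frac{(2\bar n-1-i)!}{i!\,(\bar n-i)!}(-s)^i ,
\]
which is the Pad\'e numerator of type $(\bar n,\bar n-1)$ of $\ee^{-s}$. The zeros of the Pad\'e numerator of type $(n_1,n_2)$ have modulus less than $n_1+n_2+4/3$ \cite{SV}. Therefore $(\sigma+\omega)D\le2\bar n+1/3$.
\end{proof}

\section{Examples}\label{Sec:Ex}
The statements below are consequences of the two theorems. No simulation is reported.

\subsection{Unstable first-order system with input delay \cite{VA}}
Let $A=B=1$ and $\omega=0$. For $D=1$, a linear controller of order $2$ is certified in \cite{TGC}. For $D=100$, Theorem~\ref{Th:Smooth} requires at least $48$ states from any linear or differentiable controller. For $D=1000$ it requires at least $498$. Theorem~\ref{Th:Main} uses $7$ in both cases.

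\subsection{Unstable third-order system with input delay \cite{KS}}
The second example of \cite{TGC} is
\[
A=\begin{bmatrix}2&0&1\\1&-2&-2\\0&1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
With state feedback, seven states give any decay rate for any delay. If only $X_1$ is measured, then $\mathsf n(s)=s+2$ and $\mathsf d(-2)=-9$. For any delay, seven states then suffice for $\omega<2$, and eight for $\omega\ge2$.

\subsection{Chain of integrators}
Let $y^{(n)}(t)=U(t-D)$, with only $y$ measured. For $D=0$, a linear controller needs order at least $n-1$: otherwise the coefficient of $s^{n-1}$ in the characteristic polynomial vanishes. Here $\mathsf n=1$, so Theorem~\ref{Th:Main} gives order $7$ for all $n$ and $D$.

\section{Conclusions and future work}\label{Sec:Concl}
For a controllable single-input linear system with measured state and known input delay, any decay rate can be achieved by a time-invariant ODE with seven states. The growth of the order in linear implementations of the predictor comes from their differentiability at the origin.

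The construction proves existence and is not a tuning method. The complexity of the plant is moved into the static map $\mathcal F$, and the bound on the overshoot obtained from \eqref{Eq:Order} is extremely large. We do not know how the order must grow when the overshoot is constrained, whether seven is minimal, or whether the term $r$ is needed for output feedback. Nonlinear plants are also left open.

\appendix
\subsection{Proof of Lemma~\ref{Lem:Pre}}\label{App:Pre}
Let $s_1<\dots<s_r$ be the zeros of $\mathsf n$ in $[-\omega,\infty)$. Let $\mathsf p$ be the product of the factors $s-s_i$ over the zeros of odd multiplicity, with the sign chosen so that $\mathsf{np}\ge0$ on $[-\omega,\infty)$.

We construct a monic $\mathsf q$ of degree $r$, coprime with $\mathsf n$, such that $\mathsf{dq}>0$ at every $s_i$. We put one root in $(s_i,s_{i+1})$ if $\mathsf d(s_i)\mathsf d(s_{i+1})<0$, and one in $(s_r,\infty)$ if $\mathsf d(s_r)<0$. The remaining roots go in $(-\infty,-\omega)$.

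The set $\{s\ge-\omega:\mathsf{dq}\le0\}$ is compact, and $\mathsf{np}>0$ on it. So, for all large $k_0$,
\[
\Delta_0=\mathsf{dq}+k_0\,\mathsf{np}\,\ee^{-sD}
\]
is positive on $[-\omega,\infty)$. It has finitely many zeros in $\Re s\ge-\omega$, and none is real.

None of these zeros is a zero of $\mathsf{nq}$. This follows from Assumption~\ref{As}, from coprimeness, and from the fact that $\mathsf p$ divides $\mathsf n$. They therefore solve $-\mathsf{dq}\,\ee^{sD}/(\mathsf{np})=k_0$. The left side is not constant, so they are simple for all $k_0$ outside a countable set. We fix such a $k_0$. At each of these zeros $\lambda$, the function $\mathsf{nq}\,\ee^{-sD}/\Delta_0$ has a residue $R_\lambda\ne0$.

The pre-compensator is
\[
U=-k_0\frac{\mathsf p(s)}{\mathsf q(s)}y+\eta,\qquad \dot\eta=-\mu\eta+\eps'y+v,\qquad \mu>\omega .
\]
It has order $r+1$, and the resulting $b$ and $c$ are bounded. For $v=0$, the signal $U$ is bounded in $H^1(0,t)$ in terms of the initial state. So the semigroup is compact for $t\ge D$. Its generator has as eigenvalues, with multiplicity, the zeros of
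\[
\Delta=(s+\mu)\Delta_0-\eps'\,\mathsf{nq}\,\ee^{-sD},
\]
and the transfer function from $v$ to $y$ is $\mathsf{nq}\,\ee^{-sD}/\Delta$.

For small $\eps'$, the zeros of $\Delta$ in $\Re s\ge-\omega$ stay in a bounded set. By Rouch\'e's theorem, they are among the continuations of the zeros $\lambda$ above. These continuations are simple and nonreal, and equal
\[
\lambda+\eps'R_\lambda/(\lambda+\mu)+O(\eps'^2).
\]
The residues of the transfer function at them tend to $R_\lambda/(\lambda+\mu)$.

For $\Im\lambda>0$, the expressions $\Re\big(R_\lambda/(\lambda+\mu)\big)$ are rational functions of the real variable $\mu$, with different poles. We choose $\mu>\omega$ at which they are all nonzero and distinct. For small $\eps'>0$, the real parts of the continued pairs are then distinct and differ from $0$ and from $-\omega$. The residues have nonzero real parts. Shifting by $\omega$ gives the lemma.

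\subsection{Proof of Lemma~\ref{Lem:Per}}\label{App:Per}
Split $e=e'+e''$, where $e'$ is the finite-dimensional spectral component for $\Re s\ge-\alpha$. Let $\cA'$ and $b'$ be the corresponding parts of $\cA$ and $b$. On the complement, the semigroup is $O(\ee^{-\alpha t})$.

Fix $i\le j$ and a unit complex number $\varpi$. We choose smooth functions $g$ and $h$, supported in $(0,1)$ and $(1,2)$ respectively, such that
\[
\int_0^1\ee^{-\alpha(1-t)}g(t)\,c\,\ee^{\cA't}x\,dt=\Re(\bar\varpi x_i),\qquad
\int_1^2\ee^{-\alpha(t-1)}h(t)\,\ee^{-\cA't}b'\,dt=-\Phi_i\varpi ,
\]
the first for all $x$ in the finite-dimensional part. This is possible because $\lambda_i$ is simple, observable and controllable. Indeed, the functional $x\mapsto x_i$ vanishes on the unobservable subspace, and $\Phi_i\mathbb C$ lies in the controllable subspace. We take $g$ and $h$ real linear in $\varpi$, so that they are bounded uniformly in $\varpi$.

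Use these functions on a slot $[0,W]$ with $W>2$, and put $Qx=\Re(\bar\varpi x_i)\Phi_i\varpi$. Uniformly in $\nu$, $\varpi$ and $W$,
\begin{align*}
e'(W)&=\ee^{\cA'W}\big[(I-\nu^2Q)e'(0)+O(\|(e'',\rho)(0)\|)\big],\\
\|(e'',\rho)(W)\|&\le C\ee^{-\alpha W}\|(e,\rho)(0)\| .
\end{align*}
In the norm $\|e'\|+\ee^{\alpha W/2}\|(e'',\rho)\|$, the map of the slot is therefore
\[
\operatorname{diag}\big(\ee^{\cA'W}(I-\nu^2Q),\,0\big)+O\big(\ee^{(\sigma_k-\alpha/2)W}\big).
\]

We concatenate $2j$ slots, two for each $i\le j$, and set $\tau_j=2jW$. For a slot of mode $i$ that starts at time $t_s$, we take $\varpi=\varpi_0\ee^{(\lambda_i-\sigma_i)t_s}$, with $\varpi_0=1$ in the first slot and $\varpi_0=\sqrt{-1}$ in the second. The operators $\ee^{-\cA't_s}Q\ee^{\cA't_s}$ are then the projections on the real and imaginary axes of the modes $1,\dots,j$. Their pairwise products vanish, and their sum $P$ is the spectral projection on these modes. The period map is thus
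\[
\operatorname{diag}\big(\ee^{\cA'\tau_j}(I-\nu^2P),\,0\big)+O\big(\ee^{(2j\sigma_k-\alpha/2)W}\big).
\]
The error tends to zero as $W\to\infty$, because $\alpha>4k\sigma_k$.

A solution that enters a slot in $\cX_j^+\times\{0\}$ has $\rho=0$ from the end of the first unit interval of the slot on. This proves item 1. On the quotient, the leading term has norm at most
\[
C(1-\nu^2)\ee^{\sigma_j\tau_j}+C\ee^{-3\gamma\tau_j}.
\]
Item 2 follows for large $W$.

\begin{thebibliography}{99}
\bibitem{Artstein} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control}, 27, 1982.
\bibitem{AS} A. Asadi and N. Sharma, Reduced-order backstepping control of nonlinear mechanical systems with input delay via Galerkin projection, arXiv:2610.17272, 2026.
\bibitem{AMD} J. Auriol, K. A. Morris and F. Di Meglio, Late-lumping backstepping control of partial differential equations, \emph{Automatica}, 100, 2019.
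\bibitem{BLV} M. Bajodek, H. Lhachemi and G. Valmorbida, Design of low-dimensional controllers for high-dimensional systems, arXiv:2310.13477, 2023.
\bibitem{Coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Springer, 1978.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{Insperger} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, \emph{IEEE Trans. Control Syst. Technol.}, 14, 2006.
\bibitem{Kabamba} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, \emph{IEEE Trans. Automat. Control}, 32, 1987.
\bibitem{KK} I. Karafyllis and M. Krstic, Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold, \emph{IEEE Trans. Automat. Control}, 57, 2012.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
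\bibitem{KNMM} V. L. Kharitonov, S.-I. Niculescu, J. Moreno and W. Michiels, Static output feedback stabilization: necessary conditions for multiple delay controllers, \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{KS} M. Krstic and A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, \emph{Systems Control Lett.}, 57, 2008.
\bibitem{MO} A. Manitius and A. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Automat. Control}, 24, 1979.
\bibitem{Marden} M. Marden, \emph{Geometry of Polynomials}, 2nd ed., American Mathematical Society, 1966.
\bibitem{Mirkin} L. Mirkin, On the approximation of distributed-delay control laws, \emph{Systems Control Lett.}, 51, 2004.
\bibitem{MM} S. Mondi\'e and W. Michiels, Finite spectrum assignment of unstable time-delay systems with a safe implementation, \emph{IEEE Trans. Automat. Control}, 48, 2003.
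\bibitem{Morse} A. S. Morse, Supervisory control of families of linear set-point controllers, Part 1: exact matching, \emph{IEEE Trans. Automat. Control}, 41, 1996.
\bibitem{SV} E. B. Saff and R. S. Varga, On the zeros and poles of Pad\'e approximants to $e^z$. II, in \emph{Pad\'e and Rational Approximation}, Academic Press, 1977.
\bibitem{Smith} O. J. M. Smith, Closer control of loops with dead time, \emph{Chem. Eng. Prog.}, 53, 1957.
\bibitem{SW} E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, \emph{Systems Control Lett.}, 29, 1997.
\bibitem{TZZ} T.-J. Tarn, J. R. Zavgren and X. Zeng, Stabilization of infinite-dimensional systems with periodic feedback gains and sampled output, \emph{Automatica}, 24, 1988.
\bibitem{TGC} J.-P. Toledo-Zucco, F. Gouaisbaut and G. Chapput, Reduced-order Smith predictor for state feedback control with guaranteed stability, arXiv:2512.02579, 2025.
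\bibitem{VA} V. Van Assche, M. Dambrine, J.-F. Lafay and J.-P. Richard, Some problems arising in the implementation of distributed-delay control laws, \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.
\bibitem{YL} X. Yu and W. Lin, Compensation of input/output delays for retarded systems by sequential predictors: a Lyapunov-Halanay method, arXiv:2603.12439, 2026.
\end{thebibliography}

\end{document}
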